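\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\beta_t^l}

\title{Optimal Linear Broadcast Rates of Multi-Sender Unicast Index Coding with Arbitrary Interactions in Terms of One Single-Sender Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-sender unicast index coding, the messages are spread over several senders and each message is demanded by one receiver. For two senders with \emph{fully-participated interactions}, the optimal linear broadcast rate is known in terms of single-sender rates. This paper obtains an exact single-sender expression without either restriction. For any number of senders and any side-information, the optimal linear broadcast rate equals that of one explicit single-sender unicast problem minus a known constant, for every message length and finite field. With two senders and $m$ messages, this auxiliary problem has $4m$ messages and the constant is $m$. We also show that the single-sender rates of the induced sub-problems determine the two-sender linear rate for exactly 43 of the 64 interaction digraphs. For fully-participated interactions and any number of senders, the linear rate depends only on the interaction digraph and the rates of the constituent sub-problems. If, in addition, there are at most four senders and each message is held by one sender or by all, we give a closed form, which also holds asymptotically for nonlinear codes. It fails for five senders.
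\end{abstract}

\section{Introduction}
In the index coding problem (ICP) of Birk and Kol \cite{BK}, a sender shortens its broadcast by using the messages that its receivers already hold, called their side-information. When the messages are kept in several caches or storage nodes, no node may be able to form the combinations that a single sender would transmit. This leads to the multi-sender ICP, in which the total length of all the broadcasts is to be minimized.

Ong et al. \cite{OHL} initiated the study of this problem for receivers which know one message each. Inner and outer bounds for senders with fixed link capacities appear in \cite{SAK,LSAK}. Li et al. \cite{LOJ} and Kim and No \cite{KN} described optimal linear codes by rank minimization, and a hypergraph formulation is given in \cite{KE}. These formulations carry the sender constraints explicitly, so they are not single-sender ICPs.

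Thapa et al. \cite{TOJL} divided the two-sender unicast ICP (TUICP) into three single-sender sub-problems, formed by the two sets of private messages and the set of common messages. They classified the problems by an \emph{interaction digraph} on three vertices, solved several classes, and carried some of these over to more senders. Arunachala, Aggarwal, and Rajan \cite{AAR} expressed the optimal linear rate through the three single-sender rates for all 64 interaction digraphs, assuming that the interactions are fully-participated. They later did the same for the asymptotic nonlinear rate \cite{AAR2}. Their formulas allow arbitrary partial participation for 29 digraphs (Cases I and II-A). Special partially-participated classes are treated in \cite{AR}. The other partially-participated problems, and the extension to more senders, are posed as open in \cite{AAR}.

This paper addresses both questions. As in \cite{AAR}, the answers are stated in terms of optimal single-sender rates and codes, which remain hard to compute in general. The closest earlier reductions are those from network coding to index coding \cite{ESG,EEL}, and we borrow their device of masking a transmission with a new message. They fix all the link capacities and preserve feasibility. Applied here, they give a separate yes-or-no instance for each division of the codelength among the senders. We instead construct one unicast digraph, independent of the message length, whose optimal linear rate gives the required rate itself.

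Our contributions are the following.
\begin{itemize}
\item For any number of senders and any interactions, the optimal linear rate and an optimal linear code are obtained from one single-sender unicast ICP (Theorem \ref{thm:ring}).
\item For two senders, we find the interaction digraphs for which the linear rate is determined by the single-sender rates of the induced sub-digraphs (Theorem \ref{thm:dich}). For the other 21, no formula in these rates exists.
\item For fully-participated interactions, the constituent sub-problems enter the linear rate only through their own linear rates, for any number of senders (Theorem \ref{thm:comp}).
\item For fully-participated interactions with up to four senders, where each message is private or common to all, one closed form covers all the interaction digraphs, of which there are $2^{20}$ for four senders (Theorem \ref{thm:four}). Its two-sender case gives the optimal rates tabulated for such interactions in \cite{AAR,AAR2}.
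\end{itemize}

Section II sets up the problem. Section III treats arbitrary interactions, and Section IV treats fully-participated interactions with many senders. Section V lists the questions that remain.

\section{Problem Formulation and Definitions}
This section fixes the model and collects some standard facts.

Let $[m]=\{1,\dots,m\}$, and let $\F$ be a finite field with $q$ elements. The setting of \cite{AAR} is $q=2$. There are $m$ messages $\x_j\in\F^t$, and $\x_U$ denotes $(\x_j)_{j\in U}$. Receiver $j$ demands $\x_j$ and knows $\x_{\K_j}$, where $\K_j\subseteq[m]\setminus\{j\}$. The side-information digraph $\D$ has vertex set $[m]$ and an edge from $j$ to each element of $\K_j$. Its sub-digraph induced by $U$ is $\D[U]$.

There are $s\ge2$ senders. Sender $i$ holds $\x_{\M_i}$, where $\bigcup_i\M_i=[m]$, and broadcasts $p_i$ symbols which are a function of $\x_{\M_i}$. These functions form a \emph{code} of length $\sum_ip_i$ if every receiver can always recover its demand from the broadcasts and its side-information. The code is linear if the functions are linear.

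\begin{defn}[Broadcast rates]
Let $\cP_S$ index the messages held by exactly the senders in $S\subseteq[s]$, and let $\cP=(\cP_S)_S$. The least length of a linear code is denoted by $t\bl(\D,\cP)$, and that of an arbitrary code by $t\beta_t(\D,\cP)$. The limits of these rates as $t\to\infty$, which exist by subadditivity, are $\beta^l(\D,\cP)$ and $\beta(\D,\cP)$. We omit $\cP$ when one sender holds all the messages.
\end{defn}

\begin{defn}[Interactions, \cite{TOJL,AAR}]
The sets $\cP_S$ are called \emph{blocks}, and $\D_S=\D[\cP_S]$. The interaction digraph $\cH$ has a vertex $S$ for each non-empty block. It has an edge $S\to S'$, $S\ne S'$, if $\D$ has an edge from $\cP_S$ to $\cP_{S'}$. The interactions are \emph{fully-participated} if, for each edge $S\to S'$ of $\cH$, all the edges from $\cP_S$ to $\cP_{S'}$ are present. For two senders, the vertices of $\cH$ are written as $1$, $2$, and $12$.
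\end{defn}

\begin{defn}[Valid sets]
A set $Z$ of message tuples is \emph{valid} for $\D$ if, for every $j$, any two members of $Z$ that agree on $\K_j$ also agree at $j$.
\end{defn}

The support of a tuple $\x$ is $\{j:\x_j\ne0\}$. A subspace is thus valid if and only if, for each of its vectors, every vertex of the support has an out-neighbor in the support. The next lemma is known; see \cite{AHLSW,Maz} for parts (i), (ii), and (iv), and \cite{TSG} for part (iii).

\begin{lem}\label{lem:basic}
The following statements hold.

(i) Encoding functions form a code if and only if every \emph{fiber}, i.e., the set of tuples producing given broadcasts, is valid. Linear functions form a code if and only if their common kernel is valid. This also holds for messages of unequal lengths.

(ii) The largest dimension of a valid subspace is $t(m-\bl(\D))$.

(iii) $\bl(\D)$ is the sum of the values of $\bl$ on the strongly connected components of $\D$.

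(iv) Every valid set has at most $q^{t(m-\beta(\D))}$ elements.
\end{lem}
\begin{proof}
Part (i) restates decodability. Part (ii) follows because a single sender can realize any subspace as a kernel, with length equal to its codimension.

For (iii), suppose that no edge leaves $U$. A valid subspace projects to a valid subspace for $\D[U]$, and its vectors vanishing on $U$ form a valid subspace for the remaining digraph. Conversely, a direct sum of valid subspaces for the two parts is valid. Now use (ii) and induction.

For (iv), let $Z\neq\emptyset$ be valid. The product $Z^k$ and its translates are valid for messages of length $kt$. With positive probability, $O(k)(q^{mt}/|Z|)^k$ random translates cover all the tuples. Naming a translate that contains the tuple is a code. Letting $k\to\infty$ gives $\beta(\D)\le m-t^{-1}\log_q|Z|$.
\end{proof}

Given a subspace $Z$ and groups of coordinates $u,v,w$, let $h(u\mid w)$ be the dimension of the projection onto $u$ of the vectors of $Z$ that vanish on $w$. We write $h(u)$ if $w$ is empty. Enlarging $w$ cannot increase $h(u\mid w)$, and rank--nullity gives the chain rule
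\[
h(u,v\mid w)=h(u\mid w)+h(v\mid u,w).
\]
If $Z$ is valid, then $h(\x_j\mid\x_{\K_j})=0$.

\section{Main Results}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
Senders & Interactions & $\bl(\D,\cP)$ & Result\\ \hline
any number $s$ & arbitrary & $\bl(\R)-(s-1)\sum_i|\M_i|$ & Theorem \ref{thm:ring}\\ \hline
two & arbitrary & $\bl(\R)-m$, with $\R$ on $4m$ vertices & Theorem \ref{thm:ring}\\ \hline
any number $s$ & fully-participated & $t^{-1}\Lambda_{\cH}\big((t\bl(\D_S))_S\big)$ & Theorem \ref{thm:comp}\\ \hline
$s\le4$, messages private or common to all & fully-participated & $\Phi_{\cH}\big((\bl(\D_a))_a\big)$, see (\ref{eq:phi}) & Theorem \ref{thm:four}\\ \hline
\end{tabular}
\vspace{4pt}
\caption{Expressions for the optimal linear broadcast rate, for every $t$ and every finite field}
\label{tab}
\end{table*}

No assumption on participation is made in this section. We first define the auxiliary problem, and then convert codes in both directions. Table \ref{tab} collects the rate expressions of this section and the next.

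\subsection{The ring digraph}

\begin{defn}[Ring digraph]
Fix integers $n\ge2$ and $N_1,\dots,N_s\ge0$, and put $N=\sum_iN_i$. The digraph $\R$ has $n$ layers, indexed by $k=0,\dots,n-1$ modulo $n$. Layer $k$ contains a copy $\x^k=(\x^k_1,\dots,\x^k_m)$ of the messages. For each sender $i$, it also contains $N_i$ \emph{pad} messages, whose concatenation is $\y_i^k\in\F^{N_it}$. Write $\y^k=(\y_1^k,\dots,\y_s^k)$. The side-information is as follows.
\begin{itemize}
\item The receiver of $\x_j^k$ knows $\x^k_{\K_j}$ and $\y^k$.
\item The receiver of each message in $\y_i^k$ knows $\x^k_{\M_i}$ and $\y_i^{k-1}$.
\end{itemize}
Thus $\R$ describes a single-sender unicast ICP with $n(m+N)$ independent messages.
\end{defn}

\begin{lem}\label{lem:up}
A linear code for $(\D,\cP)$ of length $p$, with $p_i\le N_it$ for all $i$, yields a linear code for $\R$ of length $(n-1)Nt+p$.
\end{lem}
\begin{proof}
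Let sender $i$ transmit $G_i\x_{\M_i}$. Write $\y_i^k=(a_i^k,b_i^k)$ with $a_i^k\in\F^{p_i}$. For every $i$, the single sender transmits
\begin{align*}
&a_i^k-G_i\x^k_{\M_i}, && 0\le k\le n-1,\\
&b_i^k-b_i^{k-1}, && 1\le k\le n-1.
\end{align*}
The length is $np+(n-1)(Nt-p)=(n-1)Nt+p$. The difference $b_i^0-b_i^{n-1}$ is the negative of the sum of the transmitted differences. Hence a pad receiver finds $a_i^k$ from $\x^k_{\M_i}$, and $b_i^k$ from $b_i^{k-1}$. The receiver of $\x_j^k$ knows all the $a_i^k$. It obtains all the $G_i\x^k_{\M_i}$ and applies the original decoder.
\end{proof}

\subsection{The converse and the optimal rate}
A code for $\R$ may combine messages of one layer in ways that no sender can. The next lemma bounds the cost of imitating such combinations.

\begin{lem}\label{lem:repair}
Suppose that some $n$ or fewer senders together hold all the messages. Let $A\subseteq(\F^t)^m$ be a subspace of codimension $d$. Let $F=(F_1,\dots,F_s)$ be linear, with $F_i$ depending only on $\x_{\M_i}$. If $A\cap\ker F$ is valid for $\D$, then $(\D,\cP)$ has a linear code of length at most $\dim F(A)+nd$.
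\end{lem}
\begin{proof}
Choose $\dim F(A)$ scalar coordinates of $F$ whose restrictions to $A$ span the restrictions of all its coordinates. Each of them can be transmitted by a sender. Next, write $A$ as the common kernel of $d$ linear forms. Each form is a sum of at most $n$ forms, each computable by one sender. Transmit all these summands. The resulting kernel lies in $A\cap\ker F$, so it is valid.
\end{proof}

The factor $n$ is recovered because every layer of $\R$ pays separately for its own codimension.

\begin{lem}\label{lem:down}
Suppose that some $n$ or fewer senders together hold all the messages. A linear code for $\R$ of length $L$ yields a linear code for $(\D,\cP)$ of length at most $L-(n-1)Nt$.
\end{lem}
\begin{proof}
We first bound $L$ in terms of one layer, and then extract a code from that layer.

Let $Z$ be the kernel of the given code. Then $Z$ is valid for $\R$, and $L\ge n(m+N)t-\dim Z$. With $h$ defined by $Z$, put
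\[
d_k=mt-h(\x^k\mid\y^{k-1}).
\]
Rotate the labels of the layers so that $d_0$ is the smallest of these numbers, and let $\rho=h(\y^0\mid\y^{n-1})$. Validity at the pad receivers gives $h(\y^k\mid\x^k,\y^{k-1})=0$. Therefore,
\[
h(\x^k,\y^k\mid\y^{k-1})=mt-d_k
\]
for all $k$. For $k=0$, the chain rule then gives $h(\x^0\mid\y^0,\y^{n-1})=mt-d_0-\rho$. Going once around the ring, we obtain
\begin{align*}
\dim Z&\le h(\y^0)+\sum_{k=1}^{n-1}h(\x^k,\y^k\mid\y^{k-1})\\
&\qquad+h(\x^0\mid\y^0,\y^{n-1})\\
&\le Nt+nmt-\rho-\sum_{k=0}^{n-1}d_k.
\end{align*}
Consequently,
\begin{equation}\label{eq:L}
L\ge(n-1)Nt+\rho+nd_0.
\end{equation}

Let $Z_0$ consist of the vectors of $Z$ with $\y^{n-1}=0$, and let $A$ be its projection onto $\x^0$. The codimension of $A$ is $d_0$. On $Z_0$, validity at the pad receivers shows that $\y_i^0$ vanishes whenever $\x^0_{\M_i}$ does. Hence there are linear maps $F_i$ such that $\y_i^0=F_i(\x^0_{\M_i})$ on $Z_0$. For $F=(F_1,\dots,F_s)$, we have $\dim F(A)=\rho$.

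Take $\x\in A\cap\ker F$ with $\x_{\K_j}=0$, and lift it to a vector of $Z_0$. The lift has $\y^0=F(\x)=0$. All the side-information of the receiver of $\x_j^0$ therefore vanishes, and so $\x_j=0$. Thus $A\cap\ker F$ is valid for $\D$. Lemma \ref{lem:repair} gives a code of length at most $\rho+nd_0$, and (\ref{eq:L}) completes the proof.
\end{proof}

\begin{thm}[Arbitrary interactions]\label{thm:ring}
Let $(\D,\cP)$ be any $s$-sender unicast ICP. Let $n\ge2$ be such that some $n$ or fewer senders together hold all the messages; $n=s$ is always allowed. Form $\R$ with $N_i=|\M_i|$. For every finite field and every $t\ge1$,
\begin{gather*}
(i)\quad \bl(\D,\cP)=\bl(\R)-(n-1)N,\\
(ii)\quad \beta^l(\D,\cP)=\beta^l(\R)-(n-1)N.
\end{gather*}
For $s=2$, the same holds with $n=2$, $N_1=|\cP_1|$, and $N_2=|\M_2|$. Then $\R$ has $4m$ vertices and
\[
\bl(\D,\cP)=\bl(\R)-m.
\]
Optimal linear codes for the two problems can be converted into each other in polynomial time.
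\end{thm}
\begin{proof}
In an optimal linear code, the rows of each encoding matrix are independent, so $p_i\le|\M_i|t$. Lemmas \ref{lem:up} and \ref{lem:down} now give (i), and (ii) is its limit.

For $s=2$, row operations leave at most $|\cP_1|t$ rows of the first sender that involve $\x_{\cP_1}$. Its other rows involve only common messages, and can be given to the second sender. The code remains optimal, so $p_1\le|\cP_1|t$ and $p_2\le|\M_2|t$. The two lemmas apply again, with $N=m$.

Both conversions use only Gaussian elimination, and they preserve optimality by (i).
\end{proof}

\begin{exmp}\label{ex:pair}
Let $\M_1=\K_2=\{1\}$ and $\M_2=\K_1=\{2\}$, so that $\bl(\D)=1$. The eight vertices of $\R$ are covered by the four two-cycles $\{\x_i^k,\y_i^k\}$. The vertices $\x_1^0,\y_2^0,\x_2^1,\y_1^1$ induce an acyclic sub-digraph. Hence $\bl(\R)=4$, and $\bl(\D,\cP)=4-2=2$.
\end{exmp}

\begin{rem}
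The number of layers cannot be reduced in general. Let $\D$ be complete on $s$ vertices, with $\M_i=\{i\}$, so that $\bl(\D,\cP)=s$. Sending $\sum_j\x_j^k$ for every layer, together with $n-1$ differences of pads, shows that $\bl(\R)-(n-1)N\le n$. Thus (i) fails for $n<s$.
\end{rem}

\subsection{When the induced sub-problems suffice}
We now take $s=2$, and ask whether $\R$ could be replaced by induced sub-digraphs of $\D$. Write a tuple as $(u,v,w)$ according to the blocks $\cP_1,\cP_2,\cP_{12}$. Call a subspace $Z$ \emph{split} if $(u,v,0)\in Z$ implies $(u,0,0)\in Z$.

\begin{lem}\label{lem:split}
The largest dimension of a valid split subspace is $t(m-\bl(\D,\cP))$.
\end{lem}
\begin{proof}
The kernel of a two-sender linear code is split, since the first sender does not see $v$ and the second does not see $u$.

Conversely, let $Z$ be split, and let $W_i$ be the space of linear forms in $\x_{\M_i}$ that vanish on $Z$. If $W_1+W_2$ annihilates $(u,v,w)$, then $Z$ contains vectors $(u,v',w)$ and $(u',v,w)$. Splitting their difference gives $(u-u',0,0)\in Z$, and hence $(u,v,w)\in Z$. A basis of $W_1+W_2$ chosen from $W_1\cup W_2$ is therefore a two-sender encoder with kernel $Z$ and length $mt-\dim Z$.
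\end{proof}

\begin{exmp}\label{ex:six}
Let $\cP_1=\{1,2\}$, $\cP_2=\{3,4\}$, $\cP_{12}=\{5,6\}$, and
\begin{gather*}
\K_1=\{2,5\},\quad \K_2=\{1,5\},\quad \K_5=\{1,4\},\\
\K_3=\{4,6\},\quad \K_4=\{3,6\},\quad \K_6=\{2,3\}.
\end{gather*}
The private blocks do not interact with each other. A single sender attains rate $3$ with $\x_1+\x_2+\x_5$, $\x_3+\x_4+\x_6$, and $\x_2-\x_4$. We show that two senders need linear rate at least $10/3$.

Let $Z$ be valid and split, of dimension $z$, and let $Z_i$ consist of its vectors supported in $\cP_i$. Then $z\le2t+\dim Z_1+\dim Z_2$. On $Z$, the pair $\x_2,\x_3$ determines $\x_6$ and then $\x_4$. Also, $\x_1,\x_3,\x_4,\x_6$ determine all the messages. On $Z_1$, $\x_2$ determines $\x_1$. Thus
\begin{align*}
\dim Z_1&\le h(\x_2,\x_3,\x_4,\x_6)-h(\x_3,\x_4,\x_6)\\
&\le2t-(z-t).
\end{align*}
The same bound holds for $Z_2$ by symmetry. So $z\le8t/3$, and $\bl(\D,\cP)\ge10/3$ for all $t$.

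The bound is attained for $t=3$. Write $\x_j=(a_j,b_j)\in\F^2\times\F$ and $c=(b_5,b_6)$. The first sender transmits $a_1+a_2+a_5$, $b_1+b_2$, and $a_2+c$. The second transmits $a_3+a_4+a_6$, $b_3+b_4$, and $a_4+c$. Receivers $1$ to $4$ decode directly. Receiver $5$ finds $c,a_2,a_5$ in turn, and receiver $6$ finds $c,a_4,a_6$.
\end{exmp}

Call $\cH$ \emph{separable} if it contains none of the following edge sets, nor their images under exchanging $1$ and $2$:
\begin{align*}
\mathcal{F}_1&:\ 1\leftrightarrow2\ \text{ and }\ 12\to1,\\
\mathcal{F}_2&:\ 1\leftrightarrow12\ \text{ and }\ 2\leftrightarrow12,\\
\mathcal{F}_3&:\ 1\to12\to2\to1.
\end{align*}
Part (i) below follows quickly from known results. Part (ii) shows that its range cannot be enlarged.

\begin{thm}[Two senders]\label{thm:dich}
Exactly 43 of the 64 interaction digraphs are separable.

(i) If $\cH$ is separable, then for any participation and all $t$,
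\begin{align*}
\bl(\D,\cP)=\min\{&\bl(\D_1)+\bl(\D[\M_2]),\\
&\bl(\D_2)+\bl(\D[\M_1])\}.
\end{align*}

(ii) Otherwise, there are problems $(\D,\cP)$ and $(\D',\cP)$ with interaction digraph $\cH$ and the same three sub-digraphs $\D_S$, such that for all $t$,
\begin{gather*}
\bl(\D[U])=\bl(\D'[U])\quad\text{for every vertex set }U,\\
\bl(\D',\cP)\ge\bl(\D,\cP)+1/3.
\end{gather*}
\end{thm}
\begin{proof}
Both terms in (i) are achieved by separate encoding. If vertex $1$ lies on no cycle of $\cH$, each strongly connected component of $\D$ lies in $\cP_1$ or in $\M_2$. By Lemma \ref{lem:basic}(iii), the first term then equals $\bl(\D)$, which is a lower bound. Vertex $2$ is treated in the same way.

Suppose that both vertices lie on cycles. Since $\mathcal{F}_2$ and the directed triangles are excluded, $1\leftrightarrow2$ is present. Since $\mathcal{F}_1$ and its image are excluded, no edge leaves $12$. This is Case II-A, whose rate is $\sum_S\bl(\D_S)$ for any participation \cite[Theorem 2]{AAR}. This sum is at least either term, which proves (i).

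The separable digraphs are therefore the 25 acyclic ones, the 4 of Case II-A, and those with $i\leftrightarrow12$ in which the third vertex is a source or a sink. There are 7 of the last kind for each $i\in\{1,2\}$, for a total of 43.

For (ii), we first give a \emph{seed} for each $\mathcal{F}_b$. This is a problem whose interactions lie in $\mathcal{F}_b$ and whose two-sender linear rate exceeds its single-sender linear rate by at least $1/3$, for all $t$. Examples \ref{ex:pair} and \ref{ex:six} are seeds for $\mathcal{F}_1$ and $\mathcal{F}_2$.

For $\mathcal{F}_3$, start from Example \ref{ex:six}. Subdivide the edges $(3,6)$ and $(4,6)$ by new vertices in $\cP_1$, and the edges $(5,1)$ and $(6,2)$ by new vertices in $\cP_2$. All the interactions now lie in $\mathcal{F}_3$. Giving each new vertex the value of its out-neighbor shows that a valid subspace of dimension $3t$ still exists. On any valid subspace, deleting the new coordinates is injective and gives a valid subspace for Example \ref{ex:six}. This deletion preserves the split property, as no common vertex was added. Hence valid split subspaces have dimension at most $8t/3$, and we have a seed.

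Now let $\cH$ contain $\mathcal{F}_b$, exchanging the senders if necessary. It has an edge $12\to i$ for some $i$. For each $j\in\cP_i$ of the seed, add an isolated common vertex $j^*$. For each edge $S\to S'$ of $\cH$, add a new vertex in $\cP_S$, a new vertex in $\cP_{S'}$, and an edge from the former to the latter. This gives $\D'$. Adding all the edges $j^*\to j$ gives $\D$. Both have interaction digraph $\cH$ and the same $\D_S$. The extra edges lie on no cycle, so Lemma \ref{lem:basic}(iii) gives the required equalities.

A valid subspace for $\D'$ vanishes on all the added vertices. Its dimension, if it is split, is thus at most the largest valid split dimension of the seed. For $\D$, extend any valid subspace of the seed by $\x_{j^*}=\x_j$, and by zero on the other added vertices. The extension is valid. It is also split, because its $\cP_i$ coordinates vanish whenever its common coordinates do. Lemmas \ref{lem:basic}(ii) and \ref{lem:split} give the stated gap.
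\end{proof}

\section{Extension of the Fully-Participated Formulas to More Senders}
Under full participation, the rates of the sub-problems $\D_S$ suffice for any number of senders. We prove this first, and then evaluate the resulting function for a class that contains the fully-participated TUICP.

\subsection{Any number of senders}
Let $\br=(r_S)$ be a vector of nonnegative integers. The \emph{skeleton problem} has side-information digraph $\cH$. Its vertex $S$ is one message of $r_S$ symbols, held by the senders in $S$. Let $\Lambda_{\cH}(\br)$ be its least linear codelength over $\F$.

Arbabjolfaei and Kim \cite{AK} proved a composition rule for the capacity region of a single sender. The following is its counterpart for linear codes with many senders, and it is exact at each message length. The concatenation used for achievability is the one in \cite{AK}.

\begin{thm}[Fully-participated interactions]\label{thm:comp}
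For any $s$-sender unicast ICP with fully-participated interactions and any $t\ge1$,
\begin{gather*}
(i)\quad t\bl(\D,\cP)=\Lambda_{\cH}\big((t\bl(\D_S))_S\big),\\
(ii)\quad \beta^l(\D,\cP)=\lim_{t\to\infty}t^{-1}\Lambda_{\cH}\big((\lceil t\beta^l(\D_S)\rceil)_S\big).
\end{gather*}
\end{thm}
\begin{proof}
Put $r_S=t\bl(\D_S)$. Encode each block by an optimal linear code for $\D_S$, and use the result as message $S$ of the skeleton problem. A receiver in $\cP_S$ can compute the skeleton messages of all the out-neighbors of $S$. It decodes skeleton message $S$, and then its own demand. This gives the upper bound in (i).

For the lower bound, let $Z$ be the kernel of a linear code for $(\D,\cP)$. Define
\[
Z_S=\{\x_{\cP_S}:\x\in Z,\ \x_{\cP_{S'}}=0\text{ whenever }S\to S'\}.
\]
This subspace is valid for $\D_S$, so its codimension is at least $r_S$. Choose a subspace $E_S\subseteq(\F^t)^{\cP_S}$ of dimension $r_S$ with $E_S\cap Z_S=0$. Restrict the encoders to $\prod_SE_S$, and identify $E_S$ with $\F^{r_S}$. If a vector of the restricted kernel vanishes on the out-neighbors of $S$, its component at $S$ lies in $E_S\cap Z_S$ and is zero. The restriction is therefore a skeleton code of the same length.

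Changing one $r_S$ by one changes $\Lambda_{\cH}$ by at most one, because a symbol can be sent uncoded or fixed to zero. Since $t\bl(\D_S)=t\beta^l(\D_S)+o(t)$, (ii) follows.
\end{proof}

\subsection{A closed form for up to four senders}
Assume in this subsection that each message is held by exactly one sender or by all the senders. Label the private blocks $1,\dots,s$ and the common block $0$. An empty block is treated as an isolated vertex of $\cH$ with rate zero. Write $r(A)=\sum_{i\in A}r_i$.

Call $A\subseteq[s]$ \emph{admissible} if, within $\cH[A\cup\{0\}]$, no cycle can be reached from vertex $0$. Define
\begin{equation}\label{eq:phi}
\Phi_{\cH}(\br)=\max\Big\{r([s]),\ r_0+\max_{A\text{ admissible}}r(A)\Big\}.
\end{equation}

\begin{lem}\label{lem:lower}
In this setting, for any $s$ and any participation, $\bl(\D,\cP)\ge\Phi_{\cH}((\bl(\D_a))_a)$ and $\beta(\D,\cP)\ge\Phi_{\cH}((\beta(\D_a))_a)$.
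\end{lem}
\begin{proof}
Take a code of length $\ell$ and an admissible set $A$. Set the blocks outside $B=A\cup\{0\}$ to zero. Let $Z$ be a largest fiber among the remaining tuples, chosen as the kernel if the code is linear. Then
\begin{equation}\label{eq:fiber}
\log_q|Z|\ge t\sum_{a\in B}|\cP_a|-\ell.
\end{equation}
List first the blocks reachable from $0$ in $\cH[B]$, including $0$, placing each after its out-neighbors in $B$. This is possible as $A$ is admissible. List the other blocks of $B$ afterwards.

Fix values for the blocks preceding $a$. We claim that the values of block $a$ which then occur in $Z$ form a valid set for $\D_a$. Let $j\in\cP_a$, and let $\x,\x'\in Z$ agree on the preceding blocks and on $\K_j\cap\cP_a$. If $a$ is reachable from $0$, they agree on all of $\K_j$, so $\x_j=\x'_j$. Otherwise, they agree on the common block. Replace block $a$ of $\x$ by that of $\x'$. Sender $a$ now sees what it sees in $\x'$, and the other senders see what they see in $\x$. The new tuple thus lies in $Z$, and it agrees with $\x$ on $\K_j$. Again $\x_j=\x'_j$.

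By Lemma \ref{lem:basic}(iv), $\log_q|Z|\le t\sum_{a\in B}(|\cP_a|-\beta(\D_a))$. With (\ref{eq:fiber}), this gives $\ell\ge t\sum_{a\in B}\beta(\D_a)$. For a linear code, the non-empty sets in the claim are translates of valid subspaces. Lemma \ref{lem:basic}(ii) then gives the same bound with $\bl$ in place of $\beta$.

For the first term of (\ref{eq:phi}), take $B=[s]$ and set the common block to zero. The replacement argument then applies to every block.
\end{proof}

The matching codes come from a statement about small digraphs. Let $\Q$ be a digraph on $V$, with loops allowed. Fix $T\subseteq V$ and nonnegative integer weights $\br=(r_v)_{v\in V}$.
\begin{itemize}
\item A \emph{route} is an infinite directed walk starting in $T$. A \emph{cut} is a vertex set that meets every route. The least weight of a cut is $\tau(\br)$.
\item A vertex set is \emph{good} if it meets $T$ and each of its vertices has an out-neighbor in it. A loop counts for this purpose.
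\item $g(\br)$ is the largest dimension of a subspace of $\prod_v\F^{r_v}$ in which every nonzero vector has good support.
\end{itemize}
The vertex set of a route is good, and so is a union of good sets. Taking direct sums thus gives
\begin{equation}\label{eq:super}
g(\br+\br')\ge g(\br)+g(\br').
\end{equation}
One-dimensional subspaces of this kind give codes like those obtained from the message-connected 0-cycles of \cite{KN}. The last case of the next proof is related to Ong's single-sender binary codes that save two transmissions \cite{Ong}.

\begin{lem}\label{lem:four}
If $|V|\le4$, then $g(\br)\ge\tau(\br)$ over every finite field.
\end{lem}
\begin{proof}
We use induction on $|V|+r(V)$, and write $\tau=\tau(\br)$. A vertex of weight zero, or with no outgoing edge, can be deleted without changing $\tau$. Assume that there is no such vertex. The case $\tau=0$ is trivial. If $\tau=1$, use a vector whose support is the vertex set of a route. Let $\tau\ge2$.

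\emph{Case 1: some $v\in T$ has a loop.} Every cut contains $v$, and $\{v\}$ is good. Lower $r_v$ by one, and apply induction and (\ref{eq:super}).

In the remaining cases, every route visits at least two vertices. Hence $V$ is not an inclusion-minimal cut. As the weights are positive, every cut of least weight is inclusion-minimal.

\emph{Case 2: some cut of least weight has three vertices.} Then $|V|=4$. Name this cut $\{2,3,4\}$ and the other vertex $1$. By minimality, each pair $\{1,j\}$ with $j\ne1$ is the vertex set of a route, and so it is good.

Let $\tau'$ be the least weight of a cut after deleting vertex $1$. Then
\[
\tau'\le r_2+r_3+r_4=\tau\le r_1+\tau'.
\]
By induction, $\F^{r_2}\times\F^{r_3}\times\F^{r_4}$ has a subspace $Y'$ of dimension $\tau'$ whose nonzero vectors have good supports. Since $\tau-\tau'\le r_1$, there is a linear map $\sigma$ into $\F^{r_1}$ with kernel $Y'$. The vectors $(\sigma(y),y)$ form a space of dimension $\tau$. Let $y\ne0$. If $\sigma(y)=0$, the support is good by the choice of $Y'$. Otherwise, it is a union of pairs $\{1,j\}$, and is again good.

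\emph{Case 3: every cut of least weight has at most two vertices.} Let $W$ be the set of vertices $v$ for which $\{v\}$ is a cut. Put $w_v=2$ on $W$ and $w_v=1$ elsewhere. Since $\tau\ge2$, we have $\bw\le\br$. An inclusion-minimal cut $C$ of size one or two has $w(C)=2$. One of size three has $w(C)=3$ and $r(C)\ge\tau+1$. Hence $\tau(\br-\bw)\ge\tau-2$. By induction and (\ref{eq:super}), it suffices to prove that $g(\bw)\ge2$.

For $u\notin W$, let $\langle u\rangle$ be the set of vertices from which every infinite walk visits $u$. This set contains $u$. It neither meets $W$ nor contains $T$, since either would make $\{u\}$ a cut. Any vertex whose out-neighbors all lie in $\langle u\rangle$ lies in it too.

Two such sets are nested or disjoint. Indeed, take an infinite walk from a vertex of $\langle u\rangle\cap\langle v\rangle$, where $u\ne v$, and suppose that it reaches $u$ before $v$. Every infinite continuation from that visit to $u$ must meet $v$. So $u\in\langle v\rangle$, and $\langle u\rangle\subseteq\langle v\rangle$. The maximal sets $\langle u\rangle$ therefore partition $V\setminus W$ into \emph{classes}.

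Consider $T$ and the out-neighborhoods of the vertices. These are at most five non-empty sets. For each one that meets two or more classes, join two of those classes by an edge. A graph with at most five edges is 3-colorable. Color the classes properly with the forms $\xi_1$, $\xi_2$, and $\xi_1+\xi_2$. For $\xi\in\F^2$, let $y_v=\xi$ if $v\in W$. Otherwise, let $y_v$ be the value of the form on the class of $v$.

If $\xi\ne0$, at most one of the three forms vanishes. The support of $y$ thus meets each of the listed sets that is not contained in one class. In particular, it meets $T$, so $\xi\mapsto y$ is injective. If the out-neighborhood of $v$ is contained in one class, then $v$ lies in that class and has the same value as its out-neighbors. Hence the support is good, and $g(\bw)\ge2$.
\end{proof}

\begin{thm}[Up to four senders]\label{thm:four}
Let $s\le4$. Suppose that each message is held by one sender or by all, and that the interactions are fully-participated. For every interaction digraph $\cH$, every finite field, and every $t\ge1$,
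\begin{gather*}
(i)\quad \bl(\D,\cP)=\Phi_{\cH}\big(\bl(\D_0),\dots,\bl(\D_s)\big),\\
(ii)\quad \beta^l(\D,\cP)=\Phi_{\cH}\big(\beta^l(\D_0),\dots,\beta^l(\D_s)\big),\\
(iii)\quad \beta(\D,\cP)=\Phi_{\cH}\big(\beta(\D_0),\dots,\beta(\D_s)\big).
\end{gather*}
Each of these equalities can fail for $s=5$.
\end{thm}
\begin{proof}
Lemma \ref{lem:lower} provides the lower bounds. We construct a linear skeleton code of length $\Phi_{\cH}(\br)$ for every nonnegative integer vector $\br$.

Obtain $\Q$ from $\cH$ by deleting vertex $0$ and putting a loop at every $i$ with $i\to0$. Let $T$ be the set of out-neighbors of $0$. An infinite walk from $0$ in $\cH$ either never returns to $0$, or returns through a vertex that has a loop in $\Q$. It follows that $A$ is admissible exactly when $[s]\setminus A$ is a cut. With $\kappa=\min\{r_0,\tau(r_1,\dots,r_s)\}$, we get
\[
\Phi_{\cH}(\br)=r_0+r([s])-\kappa.
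\]
By Lemma \ref{lem:four}, there is a linear map $\psi:\F^\kappa\to\prod_{i=1}^s\F^{r_i}$ such that $\psi(a)$ has good support for all $a\ne0$. Denote the private skeleton messages by $u_i$, and the common one by $(a,b)$ with $a\in\F^\kappa$. The transmissions are
\begin{align*}
&u_i-\psi(a)_i&&\text{sent by sender }i,\quad i\in[s],\\
&b&&\text{sent by any one sender}.
\end{align*}
Their total length is $\Phi_{\cH}(\br)$. A nonzero kernel vector has support $\{0\}\cup U$ with $U$ good. Vertex $0$ has an out-neighbor in $U$. Each vertex of $U$ has an edge of $\cH$ into $U$ or to $0$. Hence the kernel is valid.

Theorem \ref{thm:comp} now gives (i), and (ii) is its limit. The concatenation in that theorem also works with nonlinear codes for the blocks. Taking $r_a=t\beta_t(\D_a)$ and letting $t\to\infty$ gives (iii).

For $s=5$, let each private block be one message, and let these form a bidirected five-cycle $C_5$. Add three common messages. Their receivers know exactly the five private messages, and no receiver knows a common message. The admissible sets are the independent sets of $C_5$, so all three formulas give $\max\{5,3+2\}=5$. However, a valid set projects injectively onto a valid set for $C_5$. Since $\beta(C_5)=5/2$ \cite{BKL}, it has at most $q^{5t/2}$ elements. Every code therefore has rate at least $8-5/2=11/2$.
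\end{proof}

\begin{exmp}
For $s=2$, the maximal admissible sets are $\{1,2\}$ in Cases I and II-A of \cite{AAR}, $\emptyset$ in Case II-B, $\{2\}$ in Case II-C, $\{1\}$ in Case II-D, and both singletons in Case II-E. Substituting these in (\ref{eq:phi}) gives all the rows of \cite[Table I]{AAR}.

For $s=4$, let the private blocks all know one another, and let the only other edges be $0\to1$ and $0\to2$. The maximal admissible sets are $\{1\}$, $\{2\}$, and $\{3,4\}$. If $r_a$ is the rate of $\D_a$, the optimal rate is
\[
\max\{r_1+r_2+r_3+r_4,\ r_0+\max\{r_1,r_2,r_3+r_4\}\}.
\]
\end{exmp}

\section{Conclusion and Future Work}
The optimal linear broadcast rate of every multi-sender unicast ICP has been expressed through one single-sender unicast ICP, together with a conversion of optimal codes. This includes the partially-participated problems of Cases II-B to II-E left open in \cite{AAR}. For 21 of the two-sender interaction digraphs, the rates of the induced sub-problems cannot give such an expression. Under full participation, the rates of the constituent sub-problems determine the linear rate for any number of senders. They do so through the closed form (\ref{eq:phi}) when there are at most four senders and each message is private or common to all.

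The proof of Lemma \ref{lem:down} depends on linearity, and we do not know whether Theorem \ref{thm:ring} holds for nonlinear codes. An explicit evaluation of $\Lambda_{\cH}$ for three senders with all seven blocks present also remains open.

\end{document}
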